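# Log-concave rearrangements of Gaussian kernel density estimators on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel density estimator can be made log-concave by sorting the values of its logarithmic derivative (Birke, 2008). We determine what this procedure estimates when the sorting extends over the real line, or over any interval containing the sample. The kernel is Gaussian, and the deterministic bandwidth $h$ decreases at least polynomially with $nh^3\to\infty$. For every log-concave density $f$, the estimator approaches in $L_1$ an explicit density, translated by the sample midrange and a deterministic term. This density has the shape of $f$ exactly when both tails are lighter than exponential. Laplace data produce a logistic density, and exponential data produce a Gumbel density that drifts to infinity. For normal data and $h=n^{-\alpha}$, $0<\alpha<1/3$, the pointwise rate is $(\log n)^{-1/2}$ and the limit law is logistic. Sorting only between the $k$-th smallest and $k$-th largest observation, $k=o(n)$, is consistent for all log-concave densities if and only if $kh^3\to\infty$. Sorting with respect to the estimated distribution is consistent without trimming.

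*Key words:* Extreme order statistics, inconsistency, log-concavity, midrange, monotone rearrangements, score function

## Introduction

Let $X_1,\dots,X_n$ be independent observations from a log-concave density $f$ on $\mathbb R$, with order statistics $X_{(1)}<\dots<X_{(n)}$. Write $K$ for the standard normal density and
$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$
We call $\psi=-f'/f$ the score of $f$, choosing the sign so that it increases. The estimated score $\hat\psi=-\hat f'/\hat f$ is usually not monotone. Birke (2008) replaces it by its increasing rearrangement on an interval $A$ and integrates back, which gives a log-concave estimator $\hat f_{lc}$. Her Theorem 3 says that $\hat f_{lc}$ has the same normal limit as $\hat f$. It is stated for $A\subseteq\mathbb R$, and one of her test densities is normal, but the proof takes $A=[0,1]$. Many standard log-concave densities have unbounded support, so we ask what $\hat f_{lc}$ estimates when $A$ is not held compact.

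Rearranged estimators go back to Fougères (1997) and Dette, Neumeyer and Pilz (2006), and Birke and Dette (2007) applied the method to derivatives. Chernozhukov, Fernández-Val and Galichon (2009) study how rearranging reduces $L_p$ errors. Anevski and Fougères (2019) extend the definition to infinite intervals and derive limit laws, under a localization assumption that makes distant parts of the estimate irrelevant. Dette, Kroll and Volgushev (2026) show that for a flat target the sorted noise produces a deterministic distortion, which vanishes in the limit. Spurious tail modes of $\hat f$ are known to disturb other shape-related procedures, see Hall and York (2001) and Hall and Huang (2002). The log-concave maximum likelihood estimator, in contrast, has squared Hellinger risk $O(n^{-4/5})$ on the whole line (Kim and Samworth, 2016). We know of no analysis of $\hat f_{lc}$ that includes the tails.

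We find that the tails determine both the position and the shape of $\hat f_{lc}$, even at the centre of the distribution. The informal reason is simple. Between two widely separated observations, $\hat f$ falls steeply on one half of the gap and rises steeply on the other. More generally, the sign of $\hat\psi$ is close to a coin toss once $f$ is much smaller than $1/(nh^3)$. Sorting carries half of each such tail region across the centre, and the centre is displaced accordingly. We turn this into a limit theorem for every log-concave density, without smoothness assumptions.

Section 1 defines the rearrangements. Section 2 contains the limit theorem, a necessary and sufficient condition for consistency, the limit law for normal data, and two remedies. Section 3 works out examples.

## 1 Rearrangements on unbounded intervals

Lebesgue measure is denoted by $|\cdot|$, and $c,C$ are positive constants that may change from line to line. The function $\hat\psi$ is analytic and is a weighted mean of the numbers $(x-X_i)/h^2$. Hence
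$$\frac{x-X_{(n)}}{h^2}\le\hat\psi(x)\le\frac{x-X_{(1)}}{h^2}.\tag{1}$$
For an interval $A$, possibly random or unbounded, and an interior point $a$, put
$$\Lambda(t)=a+|\{x\in A:x>a,\ \hat\psi(x)\le t\}|-|\{x\in A:x<a,\ \hat\psi(x)>t\}|.$$
This does not depend on $a$. For compact $A$ it is formula (2) of Birke (2008) applied to $\hat\psi$. By (1) it is always finite, and for each $t$ the value on $\mathbb R$ equals the value on every sufficiently large compact interval.

The smoothed version is $\Lambda_{h_d}(t)=\int\Lambda(t+h_dv)K_d(v)\,dv$, where $K_d$ is a symmetric probability density on $[-1,1]$ and $h_d\ge0$. Thus
$$\Lambda(t-h_d)\le\Lambda_{h_d}(t)\le\Lambda(t+h_d).\tag{2}$$
The rearranged score is $\tilde\psi(x)=\inf\{t:\Lambda_{h_d}(t)\ge x\}$. Birke's estimator is
$$\hat f_{lc}(x,a)=\hat f(a)\exp\Big(-\int_a^x\tilde\psi(u)\,du\Big),\qquad x\in A,$$
extended by zero outside $A$. Changing $a$, or passing to her $L_2$-optimal versions, multiplies it by a constant. We write $\hat f_{lc}$ for the multiple with integral one. If any multiple is $L_1$-consistent, then so is this one.

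For $A=[a_l,a_u]$ the definition can be written as
$$\Lambda(t)=\frac{a_l+a_u}2-\frac12\int_A\operatorname{sgn}(\hat\psi(x)-t)\,dx.\tag{3}$$
Let $M_n=(X_{(1)}+X_{(n)})/2$ be the midrange. By (1) and (3), every interval $A$ containing the sample satisfies
$$\Big|\Lambda(t)-M_n+\frac12\int_{X_{(1)}}^{X_{(n)}}\operatorname{sgn}(\hat\psi(x)-t)\,dx\Big|\le|t|h^2.\tag{4}$$

We need a few facts about a log-concave density $g$, taken upper semicontinuous. Its score $\psi_g$ is the right derivative of $-\log g$ in the interior of the support. It is $-\infty$ to the left of that interior and $+\infty$ to the right. Put $\psi_g^{-1}(t)=\inf\{x:\psi_g(x)>t\}\in[-\infty,\infty]$.

The interval $\{g\ge\|g\|_\infty/2\}$ has length at most $2/\|g\|_\infty$, so concavity gives $|\psi_g|\ge\|g\|_\infty/3$ outside it. Integration shows that for $0<\delta\le\|g\|_\infty/2$
$$\begin{gathered}\int_{\{g<\delta\}}g\le C\delta,\qquad\int_{\{0<g<\delta\}}(1+|\psi_g|)\sqrt g\le C\sqrt\delta,\\ \int_{\{g\ge\delta\}}\frac1g\le\frac C\delta,\qquad|\{g\ge\delta\}|\le C\log\frac{\|g\|_\infty}\delta.\end{gathered}\tag{5}$$
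Here $C$ depends only on a lower bound for $\|g\|_\infty$.

**Lemma 1** *Let $g_n$ be random log-concave densities whose scores are the generalized inverses of nondecreasing functions $\Lambda_n$. If $\Lambda_n(t)\xrightarrow{P}\psi_g^{-1}(t)$ for all $t$ in a dense subset of $\mathbb R$, then $\|g_n-g\|_1\xrightarrow{P}0$. Conversely, if $g>0$ on $\mathbb R$ and $\|g_n-g\|_1\xrightarrow{P}0$, then $\Lambda_n(t)\xrightarrow{P}\psi_g^{-1}(t)$ at every continuity point of $\psi_g^{-1}$.*

**Proof.** By passing to subsequences we may assume almost sure convergence on a countable dense set. Then $\psi_{g_n}(x)\to\psi_g(x)$ for all but countably many $x$. For $x_0$ in the interior of the support of $g$, it follows that $g_n/g_n(x_0)\to g/g(x_0)$ almost everywhere. The scores are monotone and $\psi_g$ takes both signs, so these ratios are eventually bounded by $Ce^{-c|x|}$. Dominated convergence gives the first claim.

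For the converse, $\log g_n\to\log g$ almost everywhere along subsequences. Concavity gives convergence of the scores at the continuity points of $\psi_g$, and hence convergence of their inverses. $\square$

## 2 Asymptotic behavior of the estimators

In Sections 2.1–2.3 the bandwidths are deterministic and satisfy
$$nh^3\to\infty,\qquad h=O(n^{-\alpha})\ \text{ for some }\alpha>0,\qquad h_d\to0.\tag{6}$$
The choice $h_d=0$ is allowed. We write
$$\varepsilon=\varepsilon_n=\frac{\sigma^2}{nh^3},\qquad\sigma^2=\int u^2K^2(u)\,du=\frac1{4\sqrt\pi}.$$

### 2.1 Intervals containing the sample

Let $\psi=\psi_f$ and $\beta_\pm=\lim_{x\to\pm\infty}\psi(x)$, so that $-\infty\le\beta_-<0<\beta_+\le\infty$. We call a tail exponential if its $\beta$ is finite, and lighter than exponential otherwise. The second case includes a finite end point of the support.

Let $f^\star$ be the log-concave density with inverse score
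$$\Lambda^\star(t)=\psi^{-1}(t)-\frac1{\beta_-}\log\Big(1-\frac t{\beta_-}\Big)-\frac1{\beta_+}\log\Big(1-\frac t{\beta_+}\Big),\qquad\beta_-<t<\beta_+.\tag{7}$$
A term with infinite $\beta$ is read as zero. A term with finite $\beta$ is the inverse score of $G(\beta x)$, where $G(x)=\exp(-x-e^{-x})$ is the Gumbel density. Since inverse scores are derivatives of Legendre transforms, $f^\star$ is the normalized sup-convolution of $f$ with one Gumbel factor for each exponential tail.

Let $m(\delta)$ be the midpoint of the interval $\{f\ge\delta\}$. With $\gamma$ denoting Euler's constant, put
$$\kappa(\beta)=\frac{\log(2e^\gamma\beta^2)}{2\beta},\qquad\kappa(\pm\infty)=0.$$

**Theorem 1** *Let $f$ be any log-concave density, assume (6), and let $A$ be any interval containing the sample. Then*
$$\big\|\hat f_{lc}-f^\star(\cdot-\tau_n)\big\|_1\xrightarrow{P}0,\qquad\tau_n=M_n-m(\varepsilon_n)-\kappa(\beta_-)-\kappa(\beta_+).$$

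**Corollary 1** *Under the same assumptions, $\|\hat f_{lc}-f\|_1\xrightarrow{P}0$ if and only if both tails of $f$ are lighter than exponential and $m(1/n)-m(\varepsilon_n)\to0$.*

Thus consistency holds for compactly supported densities, and for symmetric densities with tails lighter than exponential. If $f$ has an exponential tail, no bandwidth in (6) and no correction of the location gives consistency.

Both statements rest on a law of large numbers for the integral in (4). Let $Z$ be standard normal with distribution function $\Phi$, and let $H=2\Phi-1$. Then $|H(z)|\le|z|$ and $1-|H(z)|\le z^{-2}$. In the interior of the support of $f$ put
$$H_t(x)=H\Big((\psi(x)-t)\sqrt{f(x)/\varepsilon}\Big),$$
and put $H_t(x)=0$ elsewhere.

**Lemma 2** *Let $f$ be log-concave, assume (6), and fix $T>0$. Put $q=h^{-1/10}$ and $w(t)=|\{x:|\psi(x)-t|\le1/q\}|$. There are events $\Omega_n$ with $P(\Omega_n)\to1$ such that, for all large $n$ and all $|t|\le T$,*
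$$E\Big[1_{\Omega_n}\max_{i<j}\Big|\int_{X_{(i)}}^{X_{(j)}}\big\{\operatorname{sgn}(\hat\psi(x)-t)-H_t(x)\big\}dx\Big|\Big]\le C\Big(\frac{\log n}{\sqrt q}+w(t)\Big).$$
*On $\Omega_n$, the integral of $|H_t|$ over the complement of $[X_{(1)},X_{(n)}]$ is at most $C(\log n)/q$.*

**Proof of Lemma 2.** Note that $h=q^{-10}$ and that $q$ grows at least like a power of $n$. With $U_i=(x-X_i)/h$, the sign of $\hat\psi(x)-t$ is the sign of
$$S(x)=\sum_{i=1}^n(U_i-th)K(U_i).$$
Put $\ell=hq^2=q^{-8}$ and $N(x)=nhf(x)$, and define
$$I_1=\{x:N(x)\ge1/q\},\qquad I_2=\{x:|\psi|\le q\text{ on }(x-\ell,x+\ell)\},\qquad I=I_1\cap I_2.$$
These are closed intervals, nonempty for large $n$, and $|I|\le C\log n$ by (5). The variable $U_i$ has density $hf(x-hu)$, and
$$\Big|\log\frac{f(x-hu)}{f(x)}\Big|\le hq|u|\le q^{-7}\qquad(x\in I,\ |u|<q^2).\tag{8}$$

*Step 1: the complement of $I$.* We treat the right end point $b$ of $I$; the left one is symmetric. The event $\Omega_n$ is the intersection of the events named in this step, none of which depends on $t$.

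With probability tending to one, $X_{(n)}-X_{(1)}\le n$. Since $n\ell f(b)\ge q$, (8) shows that $[b,b+\ell]$ contains an observation with probability at least $1-e^{-q/2}$. In particular $I\subseteq[X_{(1)},X_{(n)}]$ on $\Omega_n$.

Suppose first that $b$ is the right end point of $I_2$. Then $\psi>q$ beyond $b+\ell$, so $f\le Cn^{-2}$ beyond $b'=b+\ell+2(\log n)/q$. By (5), $X_{(n)}\le b'$ with probability at least $1-C/n$, and $\int_{b'}^\infty|H_t|\le C/(n\sqrt\varepsilon)\le Cn^{-1/2}$. Hence $(b,\infty)$ contributes at most $C(\log n)/q$ to each integral in the lemma.

Otherwise $b$ is the right end point of $I_1$, and $f<1/(nhq)$ beyond $b$. By (5), $\int_b^\infty|H_t|\le Ch$, and the expected number of observations beyond $b$ is at most $C/(hq)$. With probability tending to one, there are at most $(\log n)/(hq)$ of them.

Let $y<y'$ be consecutive observations, let $d=h\log n$, and suppose $y+d\le x\le(y+y')/2-d$. The terms of $S(x)$ with $X_i\le y$ are positive, and the term belonging to $y$ is at least $K((x-y)/h)$. For $X_i\ge y'$,
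$$(X_i-x)^2-(x-y)^2\ge(y'-y)(y+y'-2x)\ge8d^2.$$
These terms therefore have total absolute value at most $n(n/h+1)e^{-4(\log n)^2}K((x-y)/h)$, and so $S(x)>0$. In the same way $S<0$ on $[(y+y')/2+d,\,y'-d]$. It follows that $|\int_y^{y'}\operatorname{sgn}S|\le4d$, a bound which is trivial if $y'-y\le4d$.

The set $[X_{(i)},X_{(j)}]\cap(b,\infty)$ consists of complete gaps and at most one piece of length at most $\ell$. The integral of $\operatorname{sgn}S$ over it is thus bounded in absolute value by $\ell+4(\log n)^2/q\le Cq^{-1/2}$. This proves the second assertion of the lemma and reduces the first to subintervals of $I$.

*Step 2: a fixed point $x\in I$.* Let $S_0(x)$ be the part of the sum $S(x)$ with $|U_i|<q^2$. Then
$$|S-S_0|\le nq^2e^{-q^4/2}.\tag{9}$$
Let $\omega(x)$ be the oscillation of $\psi$ on $(x-\ell,x+\ell)$. Since $\psi$ is monotone, $\int_I\omega\le4q\ell$. We show that
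$$P(\operatorname{sgn}S\ne\operatorname{sgn}S_0)\le Cq^{-1/2},\tag{10}$$
$$|E\operatorname{sgn}S_0-H_t(x)|\le Cq^{-1/2}+Cq\,\omega(x)\qquad\text{if }|\psi(x)-t|>1/q.\tag{11}$$

*Case $N(x)\ge q$.* Let $\xi=(U_1-th)K(U_1)1\{|U_1|<q^2\}$. For $|u|<q^2$,
$$f(x-hu)=f(x)\big\{1+hu\psi(x)+O(h|u|\omega(x)+h^2q^2u^2)\big\}.$$
Together with (8) this gives
$$E\xi=h^2f(x)\{\psi(x)-t+O(\omega(x)+hq^2)\},\qquad\operatorname{Var}\xi=\sigma^2hf(x)\{1+O(hq)\},$$
and $E|\xi|^3\le Chf(x)$. By the Berry–Esseen theorem, the distribution function of $S_0$ is uniformly within $CN(x)^{-1/2}$ of the normal one with the same mean and variance. That variance is at least $cq$, so $P(|S_0|\le1)\le Cq^{-1/2}$. With (9) this proves (10). Moreover
$$E\operatorname{sgn}S_0=H\Big((\psi(x)-t+v)\sqrt{f(x)/\varepsilon}\Big)+O(q^{-1/2}),\qquad|v|\le C(\omega(x)+hq^2).$$
Since $H(z)$ and $zH'(z)$ are bounded, $|H(\lambda(z+v))-H(\lambda z)|\le C|v|/|z|$ uniformly in $\lambda>0$. This proves (11).

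*Case $1/q\le N(x)<q$.* Here $|H_t(x)|\le Chq^{3/2}$, and we use symmetry in place of a normal approximation. Let $S_1=\sum_{|U_i|<q^2}U_iK(U_i)$ and let $\nu$ be the number of its terms. By (8), $E\nu\le4q^3$. Given $|U_1|,\dots,|U_n|$, the signs of these $\nu$ variables are independent, and each is within $Cq^{-7}$ of a fair sign in total variation. With fair signs $S_1$ would be symmetric. Hence $|E\operatorname{sgn}S_1|\le Cq^{-4}$.

Let $j$ minimize $|U_j|$. With probability at least $1-4/q-e^{-q/2}$ we have $\nu\le q^4$ and $|U_j|\le q^2/2$. By (9), both $S_0$ and $S$ are then within $\eta K(U_j)$ of $S_1$, where $\eta=(T+1)q^{-6}$. So the three sums have the same sign unless $|S_1|\le\eta K(U_j)$. To bound the probability of this event we use
$$|\{u:|uK(u)+s|\le\eta K(u)\}|\le16\eta^{1/3}\qquad(s\in\mathbb R,\ 0<\eta\le1).\tag{12}$$

To prove (12), put $p(u)=u+s/K(u)$. This function is convex or concave, and $p''(u)=(1+u^2)(p(u)-u)$. The set $\{|p|\le\eta\}$ consists of at most two intervals. Removing $\{|u|<2\eta^{1/3}\}$ leaves at most three, and on these $|p''|\ge\eta^{1/3}$. Comparing the values of $p$ at the end points and midpoint shows that each has length at most $4\eta^{1/3}$. This gives (12).

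Now condition on all observations except the $i$-th, apply (8) and (12), and sum over $i$. The probability that $|S_1|\le\eta K(U_i)$ for some $i$ with $|U_i|<q^2$ is at most $32N(x)\eta^{1/3}\le C/q$. This proves (10) and (11) in the second case.

*Step 3: fluctuations.* Let $x,y\in I$ with $|x-y|\ge2\ell$. Then $S_0(x)$ and $S_0(y)$ depend only on the observations in two disjoint windows, of total probability $p_0\le C\ell$. The laws $\operatorname{Bin}(n,p_0)$ and $\operatorname{Poisson}(np_0)$ are within $p_0$ in total variation (Barbour and Hall, 1984). With a Poisson number of points in their union, the two windows are independent. Hence
$$|\operatorname{Cov}(\operatorname{sgn}S_0(x),\operatorname{sgn}S_0(y))|\le C\ell.$$
The integral of $\operatorname{sgn}S_0$ over a subinterval of $I$ of length at most $1/q$ therefore has variance at most $C\ell/q=Cq^{-9}$. Cutting $I$ into at most $Cq\log n$ such pieces gives
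$$E\sup_B\Big|\int_B(\operatorname{sgn}S_0-E\operatorname{sgn}S_0)\Big|\le Cq^{-7/2}\log n+\frac4q,$$
where $B$ runs over all subintervals of $I$. It remains to integrate (10) and (11) over $I$. The points excluded in (11) contribute at most $2w(t)$. $\square$

**Proof of Theorem 1.** Fix $t\in(\beta_-,\beta_+)$ with $|\{\psi=t\}|=0$. This excludes only countably many $t$, and it implies that $w(t)\to0$ and that $\Lambda^\star$ is continuous at $t$. By (4) and Lemma 2,
$$\Lambda(t)=M_n-\frac12\int_{\mathbb R}H_t+o_P(1).\tag{13}$$
Put $x_t=\psi^{-1}(t)$, $[l,r]=\{f\ge\varepsilon\}$ and $\beta=\beta_+$. We claim that
$$\int_{x_t}^\infty H_t=r-x_t+2\kappa(\beta)+\frac2\beta\log\Big(1-\frac t\beta\Big)+o(1).\tag{14}$$
To the right of $x_t$ we have $H_t\to1$ at every interior point of the support. If the support is bounded above, (14) follows by bounded convergence.

Otherwise $r\to\infty$ and $f(r)=\varepsilon$. Fix $x_0>x_t$ with $p=\psi(x_0)>\max(t,0)$. Then $\int_{x_t}^{x_0}(1-H_t)\to0$. Also
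$$\frac{f(r+y)}\varepsilon\ge e^{-py}\quad(x_0-r\le y\le0),\qquad\frac{f(r+y)}\varepsilon\le e^{-py}\quad(y\ge0).\tag{15}$$

If $\beta<\infty$, then for each $y$
$$H_t(r+y)\to H\big((\beta-t)e^{-\beta y/2}\big)=P\Big(y\le\frac2\beta\log\frac{\beta-t}{|Z|}\Big).$$
By (15) and the two bounds on $H$, dominated convergence applies and yields
$$\int_{x_0}^\infty\big(H_t(x)-1\{x\le r\}\big)\,dx\to\frac2\beta E\log\frac{\beta-t}{|Z|}.$$
Since $E\log|Z|=-(\gamma+\log2)/2$, this is (14).

If $\beta=\infty$, we can make $p\ge|t|$ as large as we like. By (15), $\int_{x_0}^r(1-H_t)\le1/(p(p-t)^2)$. With $\delta=p^{-1/2}$,
$$\int_r^\infty H_t\le\delta+2\int_{r+\delta}^\infty\psi\sqrt{f/\varepsilon}\le\delta+4e^{-p\delta/2}.$$
Both bounds tend to zero as $p\to\infty$, so (14) holds here too.

Reflection gives the same formula for $\int_{-\infty}^{x_t}H_t$, with $l$ and $\beta_-$ in place of $r$ and $\beta_+$. Substituting both into (13) gives $\Lambda(t)-\tau_n\xrightarrow{P}\Lambda^\star(t)$. By (2) the same holds for $\Lambda_{h_d}$.

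If $\beta_+<\infty$, then $\Lambda^\star(t)\to\infty$ as $t\uparrow\beta_+$. Monotonicity gives $\Lambda_{h_d}(t)-\tau_n\xrightarrow{P}\infty$ for $t\ge\beta_+$, and the left side is analogous. Now apply Lemma 1 to $\hat f_{lc}(\cdot+\tau_n)$. $\square$

**Proof of Corollary 1.** If a tail is exponential, then $\Lambda^\star-\psi^{-1}$ is strictly increasing, so $f^\star$ is not a translate of $f$. The function $\tau\mapsto\|f^\star(\cdot-\tau)-f\|_1$ is continuous and positive, and it tends to 2 at infinity. It is therefore bounded away from zero.

If both tails are lighter than exponential, then $f^\star=f$, and consistency is equivalent to $M_n-m(\varepsilon_n)\xrightarrow{P}0$. It remains to show that $M_n-m(1/n)\xrightarrow{P}0$. Let $r$ be the right end point of $\{f\ge1/n\}$, and let $F$ be the distribution function of $f$. If the support is bounded above, then $X_{(n)}$ and $r$ both converge to its end point. Otherwise, for every $\delta>0$,
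$$n(1-F(r))\le\frac1{\psi(r)}\to0,\qquad n(1-F(r-2\delta))\ge\delta e^{\delta\psi(r-\delta)}\to\infty.$$
In both cases $X_{(n)}-r\xrightarrow{P}0$. The left tail is treated in the same way. $\square$

### 2.2 Normal data

The normal density satisfies the condition of Corollary 1. The error is nevertheless governed by the two most extreme observations.

**Theorem 2** *Let $f$ be the standard normal density and let $A$ contain the sample. Suppose that $n^{\alpha-1/3}\le h\le n^{-\alpha}$ for some $\alpha>0$ and that $h_d\sqrt{\log n}\to0$. Then for all $x,a\in\mathbb R$*
$$\sqrt{8\log n}\,\big(\hat f_{lc}(x,a)-f(x)\big)\xrightarrow{\mathcal D}(x-a)f(x)\,L,$$
*where $P(L\le z)=1/(1+e^{-z})$.*

**Proof.** Fix $T$ and let $|t|\le T$. Put $s(t)=\int H_t$, $\lambda=\sqrt{f/\varepsilon}$ and $\rho=\sqrt{\log(1/\varepsilon)}$, so that $\rho^2\ge3\alpha\log n$. By symmetry $s(0)=0$, and
$$-s'(t)=\int\lambda(y)H'\big((y-t)\lambda(y)\big)\,dy.$$
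The function $H'$ is even and decreases on $[0,\infty)$. We split the integral into three parts.

- On $|y-t|\le\varepsilon^{1/4}$ we have $\lambda(y)=\lambda(t)(1+O(\varepsilon^{1/4}))$ and $\lambda(t)\ge c\varepsilon^{-1/2}$. This part contributes $2+O(\varepsilon^{1/4})$.
- On the rest of $[-\rho,\rho]$ we have $|y-t|\lambda(y)\ge c\varepsilon^{-1/4}$. This part contributes $O(\varepsilon)$.
- On $|y|>\rho$ we have $|y-t|\ge\rho/2$ and $\lambda\le2|\lambda'|/\rho$. Each tail contributes at most $(2/\rho)\int_0^\infty H'(\rho v/2)\,dv=4/\rho^2$.

Hence $s(t)=-2t+O(1/\log n)$ uniformly on $[-T,T]$.

Apply (4) and Lemma 2, with $w(t)=2/q$, on a grid of mesh $1/\log n$ in $[-T,T]$. The error bounds sum to $o(1/\log n)$. Since $\Lambda$ is monotone,
$$\sup_{|t|\le T}|\Lambda(t)-t-M_n|=O_P(1/\log n).$$
The two normal extremes are asymptotically independent Gumbel variables on the scale $(2\log n)^{-1/2}$. Therefore $\sqrt{8\log n}\,M_n\xrightarrow{\mathcal D}L$ (Gumbel, 1944). Inverting and using (2), we get $\tilde\psi(y)=y-M_n+o_P((\log n)^{-1/2})$ uniformly on compact sets. Consequently
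$$\frac{\hat f_{lc}(x)}{\hat f_{lc}(a)}=\frac{f(x)}{f(a)}\exp\big\{(x-a)M_n+o_P((\log n)^{-1/2})\big\}.\tag{16}$$
The theorem follows because $\hat f(a)-f(a)=O_P(h^2+(nh)^{-1/2})$. $\square$

**Remark 1** The bandwidths $h=n^{-1/6}$ and $h_d=h^{11/8}$ satisfy our assumptions and also condition (23) of Birke (2008) with $\delta=1$. The normal limit in her Theorem 3 therefore does not hold for $A=\mathbb R$. By (16), no other normalizing factor removes the error at two points simultaneously. This says nothing against her result on a fixed compact interval where $f$ is positive.

### 2.3 Trimmed intervals

The obvious remedy is to sort only between two intermediate order statistics, while still computing $\hat f$ from all the data. The amount of trimming needed can be determined exactly.

**Theorem 3** *Assume (6) and let $A=[X_{(k)},X_{(n+1-k)}]$, where $k=k_n\ge1$ and $k/n\to0$. If $kh^3\to\infty$, then $\|\hat f_{lc}-f\|_1\xrightarrow{P}0$ for every log-concave $f$. For the Laplace density the condition $kh^3\to\infty$ is also necessary.*

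For $h\asymp n^{-1/5}$ this requires $k/n^{3/5}\to\infty$, so removing a few outliers is not enough.

**Proof.** Let $t\ne\beta_\pm$ satisfy $|\{\psi=t\}|=0$, so that $w(t)\to0$. By Lemma 2 we may replace the integrand in (3) by $H_t$ at a cost of $o_P(1)$.

Suppose $kh^3\to\infty$. Outside some bounded interval $B$ we have $|\psi-t|\ge c$. The integral of $|H_t-\operatorname{sgn}(\psi-t)|$ over $A\cap B$ tends to zero by bounded convergence. The function $f\circ F^{-1}$ has derivative $-\psi\circ F^{-1}$ and is thus concave, so $f\ge c\min(F,1-F)$. Hence $f\ge ck/n$ on $A$ with probability tending to one. On that event (5) gives
$$\int_{A\setminus B}|H_t-\operatorname{sgn}(\psi-t)|\le C\varepsilon\int_A\frac1f\le\frac C{kh^3}\to0.$$
With $\operatorname{sgn}(\psi-t)$ as integrand, the right side of (3) is the point of $A$ nearest to $\psi^{-1}(t)$. The end points of $A$ converge to those of the support, so $\Lambda(t)\xrightarrow{P}\psi^{-1}(t)$. Now use (2) and Lemma 1.

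For necessity let $f(x)=e^{-|x|}/2$. By Lemma 1 and (2), consistency implies $\Lambda(t)\xrightarrow{P}0$ for $|t|<1$. On the other hand,
$$\Lambda(1/2)-\Lambda(0)=\frac12\int_A(H_0-H_{1/2})+o_P(1),$$
and the integrand is nonnegative. Suppose that $kh^3$ is bounded along a subsequence. Then $E[1-F(X_{(n+1-k)})]=k/(n+1)\le C_0\varepsilon$ for some $C_0$. Recall that $1-F=f$ on $(0,\infty)$. By Markov's inequality, with probability eventually at least $1/3$, the set $A$ contains the interval $\{x>0:2C_0\le f(x)/\varepsilon\le2eC_0\}$. This interval has length one, and on it the integrand is bounded below by a positive constant. This is a contradiction. $\square$

### 2.4 Rearranging with respect to the estimated distribution

The tails have so much influence because they are weighted by their length. We now weight them by their estimated probability.

Let $\hat F$ be the distribution function of $\hat f$ and put $\hat J=\hat f\circ\hat F^{-1}$. Then $\hat J$ vanishes at 0 and 1, and $\hat J'=-\hat\psi\circ\hat F^{-1}$ is integrable. We apply Birke's concave rearrangement to $\hat J$ instead of $\log\hat f$. That is, we integrate the decreasing rearrangement of $\hat J'$:
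$$\check J(p)=\sup\Big\{\int_B\hat J':B\subseteq[0,1],\ |B|=p\Big\}\ge\hat J(p).$$
Let $\check f$ be the density whose quantile function is
$$\check F^{-1}(p)=\hat F^{-1}(1/2)+\int_{1/2}^p\frac{du}{\check J(u)}.$$
Then $\check f=\check J\circ\check F$, and on the support $(\log\check f)'=\check J'\circ\check F$ decreases. So $\check f$ is a log-concave probability density. It has the same median as $\hat f$ and the same distribution of the score, and hence the same Fisher information.

The ingredients of this construction are known. The correspondence between log-concave densities and concave functions on $(0,1)$ is in Bobkov (1996). Recovering a log-concave density from the law of its score is the one-dimensional case of the moment measure problem of Cordero-Erausquin and Klartag (2015). Feng, Kao, Xu and Samworth (2024) work with the same function $\hat J$, but take its least concave majorant.

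**Theorem 4** *Let $f$ be log-concave, $h\to0$ and $nh^3\to\infty$.*

*(a) We have $\|\check f-f\|_1\xrightarrow{P}0$.*

*(b) Suppose that $\log f$ has a continuous, strictly negative second derivative on an open interval containing $x$ and the median of $f$. Then*
$$\check f(x)-\hat f(x)=O_P\Big(\frac1{nh^3}\Big).$$
*In particular, $\check f(x)-f(x)=O_P(n^{-2/5})$ if $h\asymp n^{-1/5}$. If $nh^5\to\infty$, then*
$$\sqrt{nh}\,\big(\check f(x)-E\hat f(x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,f(x)\int K^2\Big).$$

**Proof.** Let $x$ be an interior point of the support. Choose a compact interval $B$ in the interior of the support, with $x$ and the median in its interior. In case (b), choose $B$ inside the given open interval. Put $\rho=\sqrt\varepsilon$ in case (a) and $\rho=\varepsilon$ in case (b). We first show that $D(y)=\check J(\hat F(y))-\hat f(y)\ge0$ satisfies
$$\sup_{y\in B}ED(y)\le C\rho.\tag{17}$$

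The density $f_h=E\hat f$ is log-concave, being a convolution of log-concave densities. It converges to $f$ uniformly near $B$, so its score $\psi_h$ is bounded on $B$. For $y\in B$ let $t=\psi_h(y)$ and $Y=\hat f'+t\hat f$. The substitution $u=\hat F(z)$ in the definition of $\check J$ gives $\check J(\hat F(y))+t\hat F(y)\le\int Y_+$. Also $\hat f(y)+t\hat F(y)=\int_{-\infty}^yY$. Therefore
$$D(y)\le\int_{-\infty}^yY_-+\int_y^\infty Y_+.$$
The mean $EY(z)=f_h(z)(\psi_h(y)-\psi_h(z))$ is nonnegative for $z<y$ and nonpositive for $z>y$. With $W=Y-EY$ and $\mu=|EY|$ we obtain
$$D(y)\le\int(|W|-\mu)_+\le\int\min\big(|W|,W^4/\mu^3\big).\tag{18}$$

Now $Y(z)=(nh^2)^{-1}\sum_i(th-U_i)K(U_i)$ with $U_i=(z-X_i)/h$. The second and fourth moments of each summand are at most $CEK(U_1)=Chf_h(z)$. Hence $EW^2\le C\varepsilon f_h$ everywhere. Where $f_h\ge\varepsilon$ we have $nhf_h\ge1$, and so $EW^4\le C\varepsilon^2f_h^2$. In case (a), (18) and (5) give $ED(y)\le C\sqrt\varepsilon\int\sqrt{f_h}\le C\sqrt\varepsilon$.

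In case (b), $\psi_h'\to\psi'>0$ uniformly near $B$. Since $\psi_h$ is monotone, there is $\delta>0$ such that $\mu(z)\ge cf_h(z)\min(|z-y|,\delta)$ for all $z$, and $f_h\ge c$ within distance $\delta$ of $B$. Use the first bound in (18) where $|z-y|\le\sqrt\varepsilon$ or $f_h(z)<\varepsilon$, and the second elsewhere. By (5),
$$ED(y)\le C\varepsilon+C\sqrt\varepsilon\int_{\{f_h<\varepsilon\}}\sqrt{f_h}+C\varepsilon^2\int_{\sqrt\varepsilon}^\delta\frac{dv}{v^3}+C\varepsilon^2\int_{\{f_h\ge\varepsilon\}}\frac1{f_h}\le C\varepsilon.$$
This proves (17).

The variance bound with $t=0$ also gives $\|\hat f-f_h\|_\infty\le\|\hat f'-f_h'\|_1=O_P(\sqrt\varepsilon)$. So with probability tending to one, $\hat f\ge c$ on $B$ and $\hat F^{-1}(1/2)\in B$. Put $p=\hat F(x)$. By (17),
$$x-\check F^{-1}(p)=\int_{\hat F^{-1}(1/2)}^x\frac{D(y)}{\hat f(y)+D(y)}\,dy=O_P(\rho).$$
The function $\check J$ is concave and nonnegative, $\check J(p)=\hat f(x)+D(x)=O_P(1)$, and $p\xrightarrow{P}F(x)\in(0,1)$. Hence $\|\check f\|_\infty=\sup\check J=O_P(1)$, and the Lipschitz constant of $\check J$ on any compact subset of $(0,1)$ is $O_P(1)$. It follows that $\check F(x)=p+O_P(\rho)$ and
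$$\check f(x)=\check J(\check F(x))=\check J(p)+O_P(\rho)=\hat f(x)+O_P(\rho).$$
This proves the first statement of (b). The others follow from the standard properties of $\hat f(x)$.

In case (a) we have shown that $\check f\xrightarrow{P}f$ at every interior point of the support. Then $E\|\check f-f\|_1=2\int E(f-\check f)_+\to0$ by dominated convergence. $\square$

## 3 Examples

We evaluate Theorem 1 for four densities, with $A$ equal to the support.

**Laplace.** For $f(x)=e^{-|x|}/2$ we have $\beta_\pm=\pm1$ and $\psi^{-1}=0$ on $(-1,1)$. Formula (7) gives $\Lambda^\star(t)=\log\frac{1+t}{1-t}$, whose inverse is $\tanh(x/2)$. Hence
$$f^\star(x)=\frac{e^{-x}}{(1+e^{-x})^2},\qquad\tau_n=M_n\xrightarrow{\mathcal D}L/2.$$
The estimator converges in law to a logistic density with a random centre. The peak of this density is half as high as the true one.

**Logistic.** Here $\psi^{-1}(t)=\log\frac{1+t}{1-t}$, so $\Lambda^\star=2\psi^{-1}$ and $f^\star(x)=\frac3{16}\cosh^{-4}(x/4)$. Again $\tau_n=M_n\xrightarrow{\mathcal D}L/2$. Thus smoothness, symmetry and strict log-concavity together do not ensure consistency.

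**Exponential.** For $f(x)=e^{-x}$ on $[0,\infty)$ we have $\beta_-=-\infty$, $\beta_+=1$ and $\Lambda^\star(t)=-\log(1-t)$. Hence
$$f^\star(x)=\exp(-x-e^{-x}),\qquad\tau_n=\tfrac32\log(1/h)+O_P(1).$$
The estimator approaches a Gumbel density that moves off to infinity. Its $L_1$ error tends to 2, the largest possible value.

**Skew-normal.** Let $f(x)=2K(x)\Phi(\theta x)$ with $\theta>0$. Both tails are lighter than exponential, so $f^\star=f$. We have $-\log f(x)\sim x^2/2$ on the right and $-\log f(x)\sim(1+\theta^2)x^2/2$ on the left. For $h\asymp n^{-1/5}$, the relation $\tau_n=m(1/n)-m(\varepsilon_n)+o_P(1)$ gives
$$\frac{\tau_n}{\sqrt{2\log n}}\xrightarrow{P}\frac12\Big(1-\frac1{\sqrt{1+\theta^2}}\Big)\Big(1-\sqrt{2/5}\Big)>0.$$
The shape is recovered, but the $L_1$ error tends to 2 however small the skewness is.

In all four cases the trimmed estimator with $kh^3\to\infty$, $k=o(n)$, and the estimator $\check f$ are consistent. These statements are asymptotic. Finite samples, other kernels and data-driven bandwidths are not treated here.

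## References

Anevski, D. and Fougères, A.-L. (2019). Limit properties of the monotone rearrangement for density and regression function estimation. *Bernoulli* **25**, 549–583.

Barbour, A.D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95**, 473–480.

Birke, M. (2008). Shape constrained kernel density estimation. Technical Report 2008,08, SFB 475, Technische Universität Dortmund.

Birke, M. and Dette, H. (2007). Estimating a convex function in nonparametric regression. *Scand. J. Statist.* **34**, 384–404.

Bobkov, S.G. (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* **24**, 35–48.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* **96**, 559–575.

Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.* **268**, 3834–3866.

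Dette, H., Kroll, M. and Volgushev, S. (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. *Preprint*, arXiv:2608.25811.

Dette, H., Neumeyer, N. and Pilz, K.F. (2006). A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli* **12**, 469–490.

Feng, O.Y., Kao, Y.-C., Xu, M. and Samworth, R.J. (2024). Optimal convex M-estimation via score matching. *Preprint*, arXiv:2403.16688.

Fougères, A.-L. (1997). Estimation de densités unimodales. *Canad. J. Statist.* **25**, 375–387.

Gumbel, E.J. (1944). Ranges and midranges. *Ann. Math. Statist.* **15**, 414–422.

Hall, P. and Huang, L.-S. (2002). Unimodal density estimation using kernel methods. *Statist. Sinica* **12**, 965–990.

Hall, P. and York, M. (2001). On the calibration of Silverman's test for multimodality. *Statist. Sinica* **11**, 515–536.

Kim, A.K.H. and Samworth, R.J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44**, 2756–2779.
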